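# A Characterization of Truthful Learning Mechanisms with Bounded Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

A crowdsourced learning mechanism posts a hypothesis, lets participants replace it, and pays for each replacement as a function of the old hypothesis, the new one, and the outcome. The standard design, Hanson's *market scoring rule*, pays the increase in one fixed score. We show that this design is forced. For any property and any outcome space, with no regularity assumptions, a truthful mechanism with bounded loss is a market scoring rule on all interior hypotheses. Path independence, an axiom in earlier characterizations, thus becomes a theorem. Round trips of three trades suffice to detect any violation, and a mechanism that loses at most $\lambda$ per trade is within $O(\lambda)$ of a path-independent one. We extend the characterization to mechanisms with fading memory, and for linear properties we derive cost-function market makers from truthfulness and the absence of randomized arbitrage.

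## 1. Introduction

A proper scoring rule lets us buy an honest estimate from one forecaster. If we want some *property* $\Gamma(\mu)$ of her belief $\mu$, such as a mean, a quantile or a vector of regression coefficients, we offer a payment $s[v](\omega)$, depending on her report $v$ and the outcome $\omega$, whose expectation is largest at $v=\Gamma(\mu)$.

To learn from many forecasters, we can post a current hypothesis $u$ and allow anyone to replace it with some $v$, in exchange for a profit $\pi(u,v)(\omega)$. This is the *Crowdsourced Learning Mechanism* (CLM) of Abernethy and Frongillo (2011, 2012). Their definition allows any profit function. Having stressed that the choice matters, they follow Hanson (2003) and take

$$\pi(u,v)=s[v]-s[u]. \tag{1}$$

This choice has two virtues. Each participant does best by reporting truthfully, and the payments telescope, so the organizer's bill does not grow with the number of trades.

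Does any other profit function have both virtues? There appears to be plenty of room. Truthfulness permits an unrelated scoring rule $\pi(u,\cdot)$ at every state $u$. Bounded loss asks only for inequalities, so one might hope to pay somewhat less than (1), perhaps by charging extra for large moves or for reversals, and to spend the savings elsewhere.

We show that there is no room at all. Away from boundary hypotheses, *every truthful CLM with bounded loss has the form (1)*.

## 2. Earlier Work and a Summary of Results

Proper scoring rules for expectations go back to Savage (1971). Hanson (2003) turned scoring rules into markets through (1), and Lambert et al. (2008) observed that the construction applies to any elicitable property. For linear properties, Abernethy and Frongillo (2012) showed that the scores are Bregman scores and that the resulting mechanisms correspond to cost-function market makers. Frongillo and Kash (2015) removed the differentiability condition from the first statement.

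### 2.1. Path Independence as an Axiom

Existing characterizations of these markets assume *path independence*, which requires a sequence of trades to pay the same as the single trade with the same endpoints. It is one of the axioms from which Abernethy et al. (2013) derive cost functions. The result closest to ours is Theorem 3.1 of Frongillo and Waggoner (2018): a mechanism, possibly history dependent, is incentive compatible and path independent if and only if it has the form (1) for a score eliciting the property. Frongillo et al. (2024) build on that theorem in their treatment of constant-function market makers.

In these arguments, path independence is what supplies the telescoping sum. To our knowledge, nobody has asked whether the designer could decline it.

### 2.2. Markets that Depend on the Path

Bounded loss alone certainly does not imply path independence, as markets with trading fees show (Angeris and Chitra, 2020). A substantial literature departs from (1) in order to earn revenue or adapt liquidity (Othman et al., 2013; Abernethy et al., 2014; Dudík et al., 2014; Nueve et al., 2026). These designs carry a state richer than the posted prediction. Our results show that a truthful design with bounded loss needs such a state, and that the state cannot fade when trading stops.

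### 2.3. Round Trips

Huberman and Stanzl (2004) showed, in a model of financial markets, that excluding profitable round trips forces the permanent impact of trades on prices to be linear, while temporary impact may take more general forms. Our question is in the same spirit. In our setting, truthfulness eliminates the analogue of temporary impact.

Conditions on short cycles are also familiar in mechanism design (Saks and Yu, 2005; Archer and Kleinberg, 2008). There they certify that one allocation rule is implementable, whereas ours compare many rules, each already truthful. We borrow two tools from that field: the envelope theorem (Milgrom and Segal, 2002) and the construction of a potential as a supremum over paths (Rochet, 1987).

### 2.4. Our Results

Theorem 8 states that a truthful CLM has the form (1) on interior hypotheses as soon as no round trip of *three* trades makes money in any outcome. Two trades are not enough. Theorem 9 is a quantitative version, whose bound has optimal order in both of its parameters.

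In Section 5 we show that for linear properties bounded loss may be replaced by a no-arbitrage condition (Theorem 11), and that the characterization holds for history-dependent mechanisms whose memory fades (Theorem 13). We close by showing what permanent memory makes possible.

## 3. Definitions

Let $\Omega$ be any set of outcomes, $\mathcal H$ any set of hypotheses, and $\mathcal P$ a convex set of finitely supported distributions on $\Omega$. Requiring truthfulness for further distributions would only strengthen our assumptions. A *property* $\Gamma$ assigns to each $\mu\in\mathcal P$ a nonempty set $\Gamma(\mu)\subseteq\mathcal H$ of correct reports. For $x\in\mathbb R^\Omega$ and a finitely supported signed measure $\mu$, we write $\langle\mu,x\rangle=\sum_\omega\mu(\omega)x(\omega)$. Inequalities between functions on $\Omega$ are pointwise.

**Definition 1** *A scoring rule $s:\mathcal H\to\mathbb R^\Omega$ is* proper *if $\langle\mu,s[v]\rangle\ge\langle\mu,s[w]\rangle$ for all $\mu\in\mathcal P$, $v\in\Gamma(\mu)$ and $w\in\mathcal H$. It is* strictly proper *if equality implies $w\in\Gamma(\mu)$.*

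Adding a fixed element of $\mathbb R^\Omega$ to a proper rule leaves it proper.

**Definition 2** *A* CLM *is a function $\pi:\mathcal H\times\mathcal H\to\mathbb R^\Omega$. It is* (strictly) truthful *if, for every $u$, we have $\pi(u,u)=0$ and the rule $\pi(u,\cdot)$ is (strictly) proper. It is a* market scoring rule on $V\subseteq\mathcal H$ *if some proper $s$ satisfies (1) for all $u,v\in V$.*

A market scoring rule is what Abernethy and Frongillo call the $L$-incentivized CLM, with $L=-s$.

**Definition 3** *A* round trip *of $n\ge1$ trades is a sequence $w_0,\dots,w_n$ with $w_n=w_0$, repetitions allowed. Its payoff is $\sum_{i=1}^n\pi(w_{i-1},w_i)$. The* loss rate *of $\pi$ is the supremum, over all round trips and outcomes, of the payoff divided by $n$. We call $\pi$* solvent *if no round trip has positive payoff in any outcome.*

The loss rate is the smallest flat fee per trade that would make every round trip unprofitable. Since a round trip can be repeated, bounded loss implies solvency. It is even enough that, from some initial hypothesis, the worst-case payout after $T$ trades is $o(T)$ in each outcome.

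Abernethy and Frongillo (2012) state their characterization on the relative interior of the range of $\Gamma$. We need a version of that notion for arbitrary properties.

**Definition 4** *A hypothesis $v$ is* interior *if there is a finite set $S_v\subseteq\Omega$ such that every finite $S\supseteq S_v$ is the support of some $\mu\in\mathcal P$ with $v\in\Gamma(\mu)$. We write $\mathcal H^\circ$ for the set of interior hypotheses.*

For finite $\Omega$, this just says that $v$ is correct for some belief of full support.

For the *linear property* given by $\rho:\Omega\to\mathbb R^k$, we take $\mathcal H=\operatorname{relint}\operatorname{conv}\rho(\Omega)$, let $\mathcal P$ consist of the finitely supported $\mu$ with $\mathbb E_\mu\rho\in\mathcal H$, and set $\Gamma(\mu)=\{\mathbb E_\mu\rho\}$. Every $v\in\mathcal H$ is then interior. To see this, surround $v$ by a simplex of full relative dimension in $\operatorname{conv}\rho(\Omega)$, and let $S_v$ consist of finitely many outcomes representing its vertices. For finite $S\supseteq S_v$ we have $v\in\operatorname{relint}\operatorname{conv}\rho(S)$, so $v$ is an average over $S$ with positive weights.

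The same argument, applied to the normal equations, shows that every coefficient vector is interior for least-squares regression on $\mathbb R^d\times\mathbb R$. Every $v\in\mathbb R$ is interior for a quantile on $\mathbb R$, as one sees by putting nearly all the mass at $v$.

## 4. Solvent mechanisms

Our arguments take place along a segment of beliefs. Let $p,q\in\mathcal P$ have the same support $S$, and let $u\in\Gamma(p)$ and $v\in\Gamma(q)$. Choose $K>1$ with $p/K\le q\le Kp$, and put

$$\kappa=\frac1{K-1},\qquad d=q-p,\qquad p_t=p+td\quad(t\in\mathbb R).$$

For $t\in[0,1]$ choose $r_t\in\Gamma(p_t)$, with $r_0=u$ and $r_1=v$. The segment extends a little in both directions, since $p_{-\kappa}=\kappa(Kp-q)$ and $p_{1+\kappa}=\kappa(Kq-p)$ are nonnegative. Equivalently,

$$-\frac{p_t}{1-t+\kappa}\le d\le\frac{p_t}{t+\kappa}\qquad(0\le t\le1). \tag{2}$$

We keep this notation throughout the section. The first lemma is the envelope theorem in the form we need.

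**Lemma 5** *Let $s$ be proper. Then $t\mapsto\langle p_t,s[r_t]\rangle$ is Lipschitz on $[0,1]$, with derivative $\langle d,s[r_t]\rangle$ almost everywhere, and $\langle p_\tau,s[r_t]\rangle$ is bounded over $\tau,t\in[0,1]$. If $s'$ is also proper and $\Delta_t=s[r_t]-s'[r_t]$, then for $a\in[0,1]$,*

$$\frac{\langle q,\Delta_1\rangle}{1+\kappa}-\frac{\langle p_a,\Delta_a\rangle}{a+\kappa}=-\int_a^1\frac{\langle p_{-\kappa},\Delta_t\rangle}{(t+\kappa)^2}\,dt. \tag{3}$$

**Proof** Let $G(t)=\langle p_t,s[r_t]\rangle$ and $\sigma(t)=\langle d,s[r_t]\rangle$. For $t<t'$, properness gives

$$(t'-t)\sigma(t)\le G(t')-G(t)\le(t'-t)\sigma(t').$$

So $\sigma$ is nondecreasing, and hence bounded on $[0,1]$. It follows that $G$ is Lipschitz, with $G'=\sigma$ wherever $\sigma$ is continuous. The boundedness claim follows from $\langle p_\tau,s[r_t]\rangle=G(t)+(\tau-t)\sigma(t)$. For (3), differentiate $\langle p_t,\Delta_t\rangle/(t+\kappa)$ and use $p_t-(t+\kappa)d=p_{-\kappa}$. ■

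Since $p_{-\kappa}\ge0$, identity (3) gives a maximum principle: one proper rule cannot touch another from below without agreeing with it.

**Lemma 6** *Let $s$ and $s'$ be proper, with $s'[w]\le s[w]$ for all $w\in\mathcal H$. If $s'[u]=s[u]$ for one $u\in\mathcal H^\circ$, then $s'=s$ on $\mathcal H^\circ$.*

**Proof** Given $v\in\mathcal H^\circ$ and $\omega\in\Omega$, take a segment with support $S=S_u\cup S_v\cup\{\omega\}$. We have $\Delta_0=0$ and $\Delta_t\ge0$, so (3) with $a=0$ gives $\langle q,\Delta_1\rangle\le0$. As $q(\omega)>0$, we get $\Delta_1(\omega)=0$. ■

Thus no nonnegative fee, however it depends on the trade and the outcome, can be deducted from (1) on $\mathcal H^\circ$ without violating Definition 2. A general CLM does not come with a rule $s$ to compare against. The next lemma compares the mechanism's own rules with one another, and shows that the error in this comparison must vanish.

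**Lemma 7** *Let $\pi$ be truthful, and suppose that no round trip of three trades has positive payoff in any outcome. Then $\pi(u,v)+\pi(v,u)=0$ on $S$.*

**Proof** Define

$$N_t=-\pi(r_t,v)-\pi(v,r_t),\qquad n(t)=\langle q,N_t\rangle .$$

A round trip of two trades can be padded with a null trade, so $N_t\ge0$. Since $v\in\Gamma(q)$, we have $\langle q,\pi(r_t,v)\rangle\ge\langle q,\pi(r_t,r_t)\rangle=0$. Hence $n(t)\le-\langle q,\pi(v,r_t)\rangle$, which by Lemma 5 is at most a constant $M$.

Fix $a\in[0,1]$ and consider the proper rules $\pi(v,\cdot)-\pi(v,r_a)$ and $\pi(r_a,\cdot)$. Their difference along the segment is

$$\Delta_t=\pi(v,r_t)-\pi(v,r_a)-\pi(r_a,r_t),$$

so that $\Delta_a=0$ and $\Delta_1=N_a$. The round trip $v\to r_a\to r_t\to v$ pays $-\Delta_t-N_t$, and therefore $-\Delta_t\le N_t$. By (3),

$$n(a)=\int_a^1\frac{(1+\kappa)\langle p_{-\kappa},-\Delta_t\rangle}{(t+\kappa)^2}\,dt .$$

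Now $0\le p_{-\kappa}\le(1+\kappa)Kq$ and $(1+\kappa)/\kappa=K$, so the integrand is at most $K^3n(t)$ for every $t$. Starting from $n\le M$, induction on $m$ gives

$$n(a)\le M\,\frac{\big(K^3(1-a)\big)^m}{m!}\qquad\text{for all }a\in[0,1]\text{ and }m\ge0 .$$

Hence $n(0)=0$. Since $N_0\ge0$ and $q$ has support $S$, the function $N_0$ vanishes on $S$. ■

**Theorem 8** *Let $\pi$ be a truthful CLM for any property. If no round trip of three trades has positive payoff in any outcome, then $\pi$ is a market scoring rule on $\mathcal H^\circ$. In particular, when every hypothesis is interior, the following are equivalent:*

1. *$\pi$ is a market scoring rule.*
2. *$\pi$ is solvent.*
3. *No round trip of three trades has positive payoff in any outcome.*

**Proof** For $u,v\in\mathcal H^\circ$ and $\omega\in\Omega$, apply Lemma 7 with $S=S_u\cup S_v\cup\{\omega\}$. This shows that $\pi(u,v)=-\pi(v,u)$. Fix $o\in\mathcal H^\circ$. The round trip $o\to u\to v\to o$ and its reverse have opposite payoffs, both nonpositive, so both are zero. Thus $\pi(u,v)=\pi(o,v)-\pi(o,u)$, which is (1) for the proper rule $s=\pi(o,\cdot)$. The implications $1\Rightarrow2\Rightarrow3$ are immediate. ■

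Two examples show that the theorem is tight. Both concern the mean of $\omega\in\{0,1\}$, and we write $b[r](\omega)=-(r-\omega)^2$ for the quadratic score.

*Two trades are not enough.* On $\mathcal H=(0,1)$ let

$$\pi(u,v)(\omega)=(v-u)^4+4(v-u)^3(\omega-v).$$

At state $u$ this is the Bregman score of $x\mapsto(x-u)^4$, so $\pi$ is strictly truthful. The round trip $u\to v\to u$ pays $-2(v-u)^4$ in both outcomes. Yet $u\to u+\delta\to u+2\delta\to u$ pays $6\delta^4-24\delta^3(\omega-u)$, which is positive when $\delta>0$ and $\omega=0$.

*Boundary hypotheses must be excluded.* On $\mathcal H=[0,1]$ pay $b[v]-b[u]$, but subtract $\omega$ whenever $v=0<u$. The report $0$ is correct only for a participant who is sure that $\omega=0$, so this mechanism is strictly truthful, and it is clearly solvent. But the round trip $0\to u\to0$ pays $-\omega$.

Suppose next that the organizer will tolerate a small loss per trade, or will cover it with a small flat fee. The freedom this buys is only proportional to the fee.

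**Theorem 9** *Let $\pi$ be truthful with loss rate at most $\lambda<\infty$. There is a function $\Phi:\mathcal H\to\mathbb R^\Omega$ such that $\pi(u,v)\le\Phi[v]-\Phi[u]+\lambda$ for all $u,v$, and*

$$\mathbb E_{\omega\sim q}\,\big|\pi(u,v)(\omega)-\big(\Phi[v](\omega)-\Phi[u](\omega)\big)\big|\le30K\lambda \tag{4}$$

*whenever $u\in\Gamma(p)$, $v\in\Gamma(q)$, $K>1$ and $p/K\le q\le Kp$. For no $K>1$ can the factor $30K$ be replaced by a number smaller than $(K-1)/2$.*

**Proof** Fix $o\in\mathcal H$. Let $\Phi[v](\omega)$ be the supremum, over sequences of trades from $o$ to $v$, of the total payoff at $\omega$ minus $\lambda$ times the number of trades. Closing such a sequence into a round trip shows that $\Phi[v]\le\lambda-\pi(v,o)$, so $\Phi$ is finite. Appending one trade to a sequence shows that

$$E(u,v):=\lambda+\Phi[v]-\Phi[u]-\pi(u,v)\ge0 .$$

Now take the segment from $p$ to $q$ and set $e_a(t)=\langle p_t,E(r_a,r_t)\rangle$, so that $e_a\ge0$ and $e_a(a)=\lambda$. The left side of (4) is at most $\lambda+e_0(1)$.

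For fixed $a$ and $c$, the function $E(r_a,\cdot)-E(r_c,\cdot)$ is a difference of proper rules. By Lemma 5 and (2), $e_a-e_c$ is Lipschitz, and almost everywhere

$$(e_a-e_c)'(t)\le\frac{e_a(t)}{t+\kappa}+\frac{e_c(t)}{1-t+\kappa}. \tag{5}$$

*The functions $e_a$ are uniformly bounded.* We have

$$E(u,r_t)\le E(u,r_t)+E(r_t,u)=2\lambda-\pi(u,r_t)-\pi(r_t,u).$$

Pair this with $p$, and use $\langle p,\pi(r_t,u)\rangle\ge0$ and Lemma 5. Since $p_t\le Kp$, we find that $e_0$ is bounded. Similarly,

$$E(r_a,r_t)\le E(u,r_a)+E(r_a,r_t)=\lambda+E(u,r_t)+\pi(u,r_t)-\pi(u,r_a)-\pi(r_a,r_t).$$

Pair this with $p_t$, and use $\langle p_t,\pi(r_a,r_t)\rangle\ge0$ and Lemma 5. This bounds $e_a(t)$ uniformly in $a$ and $t$.

*Short trades.* The function $y(t)=(t+\kappa)/(1-t+\kappa)$ increases from $1/K$ to $K$, and

$$\ell(t):=(\ln y)'(t)=\frac1{t+\kappa}+\frac1{1-t+\kappa}.$$

Let $m=\lceil2\ln K/\ln(5/4)\rceil\le1+9\ln K\le4K$. Choose $0=t_0<\dots<t_m=1$ with $y(t_i)=(5/4)^i/K$ for $i<m$. On each piece $I=[t_i,t_{i+1}]$ we have $\int_I\ell\le1/4$.

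Let $B=\sup_{a,t\in I}e_a(t)<\infty$. For $a\le c$ in $I$, integrating (5) from $a$ to $c$ gives

$$e_a(c)+e_c(a)-2\lambda\le B/4 .$$

Hence $B\le2\lambda+B/4$, and so $B\le3\lambda$.

*Long trades.* On $I$ put $\psi=e_0-e_{t_i}$. By (5), $\psi'\le\psi/(t+\kappa)+3\lambda\ell$, and so $(\psi/(t+\kappa))'\le3\lambda\ell/(t_i+\kappa)$. Integrating, and using $e_{t_i}(t_i)=\lambda$ and $e_{t_i}(t_{i+1})\le3\lambda$, we obtain

$$\frac{e_0(t_{i+1})}{t_{i+1}+\kappa}-\frac{e_0(t_i)}{t_i+\kappa}\le\frac{3\lambda-\lambda+3\lambda/4}{t_i+\kappa}\le\frac{3\lambda}{t_i+\kappa}.$$

Sum over $i$ and multiply by $1+\kappa$. Since $(1+\kappa)/(t_i+\kappa)\le1+1/y(t_i)$, this gives

$$e_0(1)\le K\lambda+3\lambda(m+5K)\le28K\lambda,$$

which proves (4).

*The lower bound.* Consider the mean of $\omega\in\{0,1\}$, with $u=1/(K+1)$ and $v=K/(K+1)$. The corresponding beliefs have likelihood ratios $K$ and $1/K$. The rule

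$$s[r]=b[r]+\frac{\lambda}{u}(\omega-u)\mathbf 1\{r>u\}$$

is proper. Let $\pi(w,r)=s[r]-s[w]$ for $w\ne u$, and

$$\pi(u,r)=b[r]-b[u]+\frac{K\lambda}{u}(\omega-v)\mathbf 1\{r\ge v\}.$$

This CLM is truthful. The excess $\pi(u,r)-(s[r]-s[u])$ is zero for $r\le u$ and at most $\lambda$ for $u<r<v$. For $r\ge v$ it equals $0$ at $\omega=1$ and $-(K^2-1)\lambda$ at $\omega=0$. So the loss rate is at most $\lambda$, while $u\to v\to u$ pays $-(K^2-1)\lambda$ at $\omega=0$.

Whatever $\Phi$ is, one of these two trades therefore differs from the increment of $\Phi$ by at least $(K^2-1)\lambda/2$ at $\omega=0$. Both beliefs give that outcome probability at least $1/(K+1)$. ■

The function $\Phi$ is itself proper up to $\lambda$, since $\langle q,\Phi[v]-\Phi[u]\rangle\ge\langle q,\pi(u,v)\rangle-\lambda\ge-\lambda$ for every $u$ and every $v\in\Gamma(q)$.

## 5. Linear Properties, Prediction Markets, and Memory

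We return to linear properties, with $\mathcal H$ and $\mathcal P$ as in Section 3. The following fact is known (Abernethy and Frongillo, 2012, Lemma 10; Frongillo and Kash, 2015). We include a proof for our class of beliefs.

**Lemma 10** *If $s$ is proper for the linear property given by $\rho$, then $s[v]-s[u]$ is an affine function of $\rho$ for all $u,v\in\mathcal H$.*

**Proof** Let $\nu$ be a finitely supported signed measure annihilating $1,\rho_1,\dots,\rho_k$. Choose $p$ and $q$ with means $u$ and $v$ and a common support containing that of $\nu$. For small $\epsilon>0$, the segments $p_t$ and $p_t+\epsilon\nu$ both lie in $\mathcal P$, and they have the same direction and the same correct reports. By Lemma 5, the optimal expected score changes by the same amount along both. This says that $\langle\nu,s[v]-s[u]\rangle=0$. As $\nu$ was arbitrary, $s[v]-s[u]$ lies in the span of $1,\rho_1,\dots,\rho_k$. ■

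Say that $\pi$ admits a *randomized arbitrage* if, from some state, a lottery over finitely many sequences of trades has positive average payoff in every outcome. Such a lottery lets a risk-neutral trader profit while knowing nothing about $\omega$.

Excluding these lotteries does not imply solvency in general. For the mode on $\Omega=\mathcal H=\{1,2\}$, take $\pi(1,2)=(-1,1)$ and $\pi(2,1)=(2,-2)$. This CLM is strictly truthful and insolvent, yet it admits no randomized arbitrage, because every trade has mean zero under the uniform distribution. Linear properties behave differently.

**Theorem 11** *Let $\rho$ be bounded and let $\pi$ be strictly truthful for its linear property. The following are equivalent:*

1. *$\pi$ admits no randomized arbitrage.*
2. *$\pi$ is solvent.*
3. *$\pi$ reduces to a cost-function market maker. That is, there are a convex $C:\mathbb R^k\to\mathbb R$ and a map $\varphi:\mathcal H\to\mathbb R^k$ with*
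$$\pi(u,v)(\omega)=\rho(\omega)\cdot\big(\varphi(v)-\varphi(u)\big)-C(\varphi(v))+C(\varphi(u)).$$

**Proof** By Lemma 10, every payoff has the form $A(\rho(\cdot))$ for an affine function $A$ on the compact convex set $X=\overline{\mathcal H}$. Its expectation under a belief with mean $x$ is $A(x)$.

$1\Rightarrow2$. Suppose some round trip has positive payoff in some outcome. By continuity, its affine function is positive at some $u\in\mathcal H$. We claim that for each $x\in X$, some sequence of trades starting at $u$ has $A(x)>0$.

If $x=u$, move to the round trip and repeat it sufficiently often. Otherwise make the single trade to $v=(u+x)/2\in\mathcal H$. Strict truthfulness gives $A(v)>0\ge A(u)$, and so $A(x)=2A(v)-A(u)>0$.

By compactness, finitely many of these functions have a positive maximum at every point of $X$. By the minimax theorem, some convex combination of them is positive on all of $X$. This is a randomized arbitrage.

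$2\Rightarrow3$. By Theorem 8 and Lemma 10, (1) holds for a proper rule of the form $s[v]=\varphi(v)\cdot\rho-c(v)$. Put $f(x)=\varphi(x)\cdot x-c(x)$. Properness says that $f(x)\ge\varphi(v)\cdot x-c(v)$ on $\mathcal H$, with equality at $x=v$. Hence the convex function $C(\theta)=\sup_{x\in\mathcal H}\{\theta\cdot x-f(x)\}$ satisfies $C(\varphi(v))=c(v)$. It is finite because $\mathcal H$ is bounded and $f$ has an affine minorant.

$3\Rightarrow1$. Every sequence from $u$ to $v$ pays exactly $\pi(u,v)$, which has nonpositive expectation under a belief with mean $u$. The same is then true of every lottery from $u$. ■

The correspondence of Abernethy and Frongillo (2012) concerned $L$-incentivized CLMs. Theorem 11 shows that cost functions still arise when the profit function is left completely free.

One might try to escape Theorem 8 by letting payments depend on recent activity, for instance by scaling them with a moving average of volatility. For a general property, a *mechanism with memory* specifies a payoff $\pi(h,v)\in\mathbb R^\Omega$ for each history $h=(w_0,\dots,w_t)$, with arbitrary opening hypothesis $w_0$, and each next report $v$. It is (strictly) truthful if each $\pi(h,\cdot)$ is (strictly) proper and $\pi(h,w_t)=0$. Let $V(h)$ be the total payoff of the trades in $h$. The mechanism has *bounded loss* if, for each $w_0$ and $\omega$, the value $V(h)(\omega)$ is bounded above over histories opening at $w_0$.

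We represent an idle period by repeating the current hypothesis, and write $u^m$ for $m$ copies of $u$.

**Definition 12** *A mechanism has* fading memory *if, for every history $h$ ending at $u$, every finite and possibly empty continuation $g$, and every $v$ and $\omega$,*

$$\lim_{m\to\infty}\pi(h\,u^m g,\,v)(\omega)=\pi(u\,g,\,v)(\omega).$$

In words, after a long pause the mechanism behaves as though it had just opened at the current hypothesis.

**Theorem 13** *Suppose every hypothesis is interior. A truthful mechanism with fading memory and bounded loss is a market scoring rule: there is a proper $s$ with $\pi(h,v)=s[v]-s[w_t]$ for all $h=(w_0,\dots,w_t)$ and all $v$.*

**Proof** Let $h_1,\dots,h_n$ be histories such that each opens where the previous one ends, cyclically. We claim that

$$V(h_1)+\dots+V(h_n)\le0. \tag{6}$$

Fix $\omega$ and play these histories in order, over and over, with pauses between them. The pauses pay nothing. By fading memory, we can make them so long that the $j$th history played pays, at $\omega$, within $2^{-j}$ of what it would pay in a newly opened mechanism. If (6) failed at $\omega$, the loss would be unbounded.

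Applied to histories of one trade, (6) says that the truthful CLM $(u,v)\mapsto\pi((u),v)$ is solvent. By Theorem 8 it equals $s[v]-s[u]$ for a proper $s$.

We now induct on $t$. The inductive hypothesis gives $V(h)=s[w_t]-s[w_0]$. Applying (6) to the two histories $hv$ and $(v,w_0)$ yields

$$\pi(h,v)+s[w_t]\le s[v]\qquad\text{for all }v.$$

Both sides are proper rules in $v$, and they agree at $v=w_t$. By Lemma 6 they agree everywhere. ■

Memory that never fades does give a way out. It even lets a truthful mechanism earn revenue whenever the posted hypothesis oscillates. For a real-valued history $h$ and $\alpha\ge1$, let $\operatorname{var}_\alpha(h)$ be the maximum of $\sum_j|w_{t_j}-w_{t_{j-1}}|^\alpha$ over all subsequences.

The construction below adapts spread-based trading (Chakraborty and Kearns, 2011) and the idea of mixing trading strategies over scales (Vovk, 2011). The threshold $2$ is the classical one for the variation of martingales (Lévy, 1940; Lépingle, 1976).

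**Proposition 14** *Consider the mean of $\omega\in\{0,1\}$ on $\mathcal H=(0,1)$. For $\alpha>2$, there is a strictly truthful mechanism with memory such that, for every history and both outcomes,*

$$V(h)\le\frac{\alpha(\alpha-1)}{\alpha-2}-\operatorname{var}_\alpha(h).$$

*For $\alpha\le2$, no truthful mechanism with memory satisfies $V(h)\le B-\operatorname{var}_\alpha(h)$ for a constant $B$.*

**Proof** For each $c\in(0,1/2)$, keep a hidden state with $z_0=w_0$, and let $z_t$ be the point of $[w_t-c,w_t+c]$ nearest to $z_{t-1}$. Pay

$$b[z_t]-b[z_{t-1}]-2c|z_t-z_{t-1}|.$$

Null trades pay zero. Under a belief with mean $x$, the expected payment is strictly concave in $z_t$ and is maximized at the point of $[x-c,x+c]$ nearest to $z_{t-1}$. So reporting $x$ is optimal, and reporting $v\ne x$ is strictly worse when $c<|v-x|/2$.

If a subsequence of $h$ has absolute increments $\delta_j$, then $z$ travels a distance of at least $\sum_j(\delta_j-2c)_+$. The total payment is therefore at most $1-2c\sum_j(\delta_j-2c)_+$. Now integrate these mechanisms against the finite measure $2^{\alpha-2}\alpha(\alpha-1)c^{\alpha-3}\,dc$ on $(0,1/2)$. The result is strictly truthful, and it pays at most $\alpha(\alpha-1)/(\alpha-2)-\sum_j\delta_j^\alpha$.

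For the converse, it suffices to treat $\alpha=2$, since all increments are smaller than $1$. Let $w_t$ be a symmetric random walk from $1/2$ with steps $\pm1/(4n)$, stopped at $1/4$ and $3/4$ and run for $T=16n^2$ steps. Then draw $\omega$ with mean $w_T$. Each $w_t$ is the conditional mean of $\omega$ given $w_0,\dots,w_t$, so by truthfulness each trade has nonnegative expected payoff. The assumed bound gives $\mathbb E\operatorname{var}_2(h)\le B$ for all $n$.

By Donsker's theorem, the interpolated walks converge in law to a stopped Brownian motion on $[0,1]$. Since $\operatorname{var}_2$ is lower semicontinuous under uniform convergence, the limit has expected $\operatorname{var}_2$ at most $B$. This contradicts Lévy's theorem that, almost surely, Brownian motion has infinite $2$-variation (the supremum over all partitions) on every nontrivial interval. ■
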